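\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{cite}
\newtheorem{thm}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}[section]
\newcommand{\set}[1]{\{#1\}}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\C}{\mathcal{C}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Lay}{\mathcal{L}}
\newcommand{\Int}{\operatorname{Int}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\cg}{\partial^{\circ}}

\title{\LARGE \bf A Converse Control Lyapunov--Barrier Theorem for\\ Lipschitz Safe Sets under Non-Strict Compatibility}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove a converse theorem for joint safety and stability that allows the safe set to be unbounded, to have corners, and to be tangent to every safe velocity. The system is control-affine and locally Lipschitz, with a closed convex input set. The safe set is closed, has Lipschitz boundary, and contains the origin in its interior. Suppose that, on the boundary, a proper control Lyapunov function can be decreased by velocities in the Clarke tangent cone, at a locally uniform rate and with locally bounded inputs. Then the safe set is exactly a sublevel set of a single $C^1$ function that a safe stabilizing feedback decreases strictly, except at the origin and at the boundary points where no such function can decrease. For tangentially regular sets, the hypothesis is equivalent to safe stabilizability by possibly discontinuous feedback in the sense of Krasovskii. A time-varying version holds when the control Lyapunov function has a uniform lower bound and decay rate. Counterexamples show that neither the locally uniform rate nor the Lipschitz boundary can be omitted.
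\end{abstract}

\section{Introduction}

A controller for a vehicle, a robot, or a process plant must reach an operating point without violating constraints along the way. In practice these constraints meet at corners, leave some states unbounded, and change over time. They must also be enforced with limited actuation.

Stabilizability is certified by control Lyapunov functions (CLFs) \cite{artstein,sontag}, and safety by control barrier functions (CBFs) \cite{wieland,ames}. The two inequalities can be imposed together, through a quadratic program \cite{ames} or a feedback formula \cite{ong}, when a common input satisfies both. An alternative is to look for one control Lyapunov--barrier function (CLBF) \cite{romdlony}. Such a function need not exist \cite{braun}, which has motivated converse theorems that start from a locally Lipschitz closed loop \cite{meng22,mestres}.

The closest result to ours is due to Quartz, Fitzsimmons, and Liu \cite[Theorem 1]{quartz}. They consider a compact safe set with $C^1$ boundary and a CLF that can be decreased there by velocities pointing strictly inward. Under a further condition at the origin, they obtain a $C^1$ CLBF whose unit sublevel set is the safe set. They leave three extensions open: non-strict compatibility, noncompact sets, and time-varying constraints.

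Later patching constructions \cite{liufitz,liu} remove the condition at the origin and admit input bounds, but retain strictness, compactness, and a $C^1$ boundary. Wang and Krsti\'c \cite{wang} combine a CLF and a $C^1$ CBF into a CLBF on the interior of a possibly unbounded set, under conditions imposed throughout that interior. Meng and Liu \cite{mengliu} allow nonsmooth data and obtain a continuous CLBF from a Zubov equation, assuming compatibility in a layer along the boundary. In the related literature on state-constrained stabilization, Lipschitz boundaries are treated under a strict inward-pointing condition \cite{clarkestern,priuli}.

Strictness excludes some of the most natural safe sets. For a double integrator with bounded position and input, the largest controlled invariant set has corners, and part of its boundary consists of trajectories (Example~\ref{ex:di}). Yet simply making the barrier inequality non-strict gives a false statement (Example~\ref{ex:margin}). Moreover, a continuous safe feedback, on which the proof in \cite{quartz} rests, may no longer exist (Example~\ref{ex:disc}).

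In this paper, we address the three extensions for locally Lipschitz control-affine systems and closed safe sets with Lipschitz boundary that contain the origin in their interior. Our compatibility condition is non-strict and is imposed on the boundary alone. It requires a CLF that is proper on the safe set, a locally uniform decrease rate, and locally bounded inputs. Theorem~\ref{thm:main} produces an exact CLBF that decreases strictly at every point where an exact CLBF possibly can. It contains \cite[Theorem 1]{quartz} as a special case. Theorem~\ref{thm:iff} shows that, for tangentially regular sets, the condition is necessary and sufficient for safe stabilization in the sense of Krasovskii. Theorem~\ref{thm:tv} treats time-varying constraints, given a CLF with a uniform lower bound and decay rate. The main step is to derive a barrier inequality on both sides of the boundary from tangency on the boundary itself.

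\section{Preliminaries}

We study the system
\begin{equation}\label{eq:sys}
\dot x=F(x,u):=f(x)+g(x)u,\qquad u\in U,
\end{equation}
where $U\subseteq\Real^m$ is nonempty, closed, and convex, and $f,g$ are locally Lipschitz on $\Real^n\setminus\set{0}$. The safe set $\C\subseteq\Real^n$ is closed, and $0\in\Int\C$. Smooth means $C^\infty$, and $B_\eps(x)$ is an open ball.

For a locally Lipschitz function $b$, the Clarke gradient $\cg b(x)$ is the convex hull of all limits of $\nabla b(x_j)$ with $x_j\to x$. This map is upper semicontinuous and has nonempty compact values \cite{clarke}.

\begin{defn}[Lipschitz boundary]
For $y\in\partial\C$, let $H(y)$ be the set of vectors $v$ for which some $\eps>0$ satisfies
\begin{equation}\label{eq:hyper}
z+tB_\eps(v)\subseteq\C\quad\forall z\in\C\cap B_\eps(y),\ t\in(0,\eps).
\end{equation}
The set $\C$ has \emph{Lipschitz boundary} if $H(y)\neq\emptyset$ for all $y\in\partial\C$.
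\end{defn}

By a theorem of Rockafellar \cite{rock}, this holds exactly when $\C$ is locally the epigraph of a Lipschitz function in suitable coordinates. In that case $H(y)$ is the interior of the Clarke tangent cone $T(y)$, a closed convex cone, so that $T(y)=\overline{H(y)}$.

We call $\C$ \emph{tangentially regular} if every limit of $(x_j-y)/t_j$, with $x_j\in\C$ and $t_j\downarrow0$, lies in $T(y)$. Convex sets with interior have both properties. So do sets $\set{h_1\ge0,\dots,h_l\ge0}$ with $h_i\in C^1$, provided that at each boundary point some $v$ satisfies $\nabla h_i\cdot v>0$ for all active $i$. For these sets, $T(y)$ is given by $\nabla h_i(y)\cdot v\ge0$ for the active $i$ \cite{clarke}.

\begin{defn}[Strict boundary point]
A point $y\in\partial\C$ is \emph{strict} if $\C=\set{h\ge0}$ near $y$ for some $C^1$ function $h$, and $\nabla h(y)\cdot F(y,u)>0$ for some $u\in U$. We write $\Sigma$ for the set of strict points and $N=\partial\C\setminus\Sigma$. For $1\le r\le\infty$, we say that $\Sigma$ is of class $C^r$ if $h$ can always be chosen $C^r$.
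\end{defn}

The set $\Sigma$ is always of class $C^1$, and it is relatively open in $\partial\C$. Hence the sets
\[
\Omega=\D\setminus(\set{0}\cup\partial\C),\qquad
\Omega^+=\D\setminus(\set{0}\cup N)
\]
are open for every open $\D\supseteq\C$.

\begin{defn}[Control Lyapunov--barrier function]\label{def:clbf}
Let $\D\supseteq\C$ be open and $E\subseteq\partial\C$. A positive definite $W\in C^1(\D)$ is a \emph{CLBF with exceptional set $E$} if
\begin{enumerate}
\item $\inf_{u\in U}\nabla W(x)\cdot F(x,u)<0$ on $\D\setminus(\set{0}\cup E)$;
\item $\set{W\le1}=\C$ and $\set{W=1}=\partial\C$;
\item $\set{W\le c}$ is compact for every $c<1$.
\end{enumerate}
\end{defn}

\begin{rem}\label{rem:min}
For $E=\emptyset$, $U=\Real^m$, and compact $\C$, this is \cite[Definition 4]{quartz}. Every exceptional set contains $N$, because $h=1-W$ shows that each point of $\partial\C\setminus E$ is strict. Thus $E=N$ is the best possible conclusion.
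\end{rem}

Since controllers may have to be discontinuous, we use Krasovskii solutions. For a locally bounded $k:\D\setminus\set{0}\to U$, these are the locally absolutely continuous curves in $\D\setminus\set{0}$ that satisfy
\begin{equation}\label{eq:kras}
\dot x\in F(x,\hat k(x)),\qquad
\hat k(x)=\bigcap_{\eps>0}\overline{\operatorname{co}}\,k(B_\eps(x)),
\end{equation}
almost everywhere. The map $\hat k$ is upper semicontinuous, with nonempty compact convex values in $U$. Solutions therefore exist from every point and can be continued while they remain in a compact subset of $\D\setminus\set{0}$. They are classical wherever $k$ is continuous.

\begin{defn}[Safe stabilizer]
Such a feedback $k$, defined for some open $\D\supseteq\C$, is a \emph{safe stabilizer} if the solutions starting in $\C$ have the following properties:
\begin{enumerate}
\item they remain in $\C$;
\item for every $\eps>0$ there is $\delta>0$ such that those starting in $B_\delta(0)$ remain in $B_\eps(0)$;
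\item each maximal one tends to $0$ at the end of its finite or infinite interval of existence.
\end{enumerate}
\end{defn}

\section{Main results}

We first build a barrier and a controller from the boundary condition (Proposition~\ref{prop:k}), and then merge the barrier with the CLF (Theorem~\ref{thm:main}). Necessity and time-varying constraints are treated afterwards.

\subsection{From a boundary condition to a barrier and a controller}

\begin{assumption}[Non-strict compatibility]\label{as}
The set $\C$ has Lipschitz boundary, $\D\supseteq\C$ is open, and $V\in C^1(\D)$ is positive definite, with $\set{x\in\C:V(x)\le c}$ compact for every $c$. In addition:\\
1) Each $x\in\D\setminus\set{0}$ admits $u\in U$ with $\nabla V(x)\cdot F(x,u)<0$.\\
2) For each compact $Q\subseteq\partial\C$ there is $\delta>0$ such that each $y\in Q$ admits $u_y\in U$ with $|u_y|\le1/\delta$ and
\begin{equation}\label{eq:weak}
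\nabla V(y)\cdot F(y,u_y)\le-\delta,\qquad F(y,u_y)\in T(y).
\end{equation}
\end{assumption}

\begin{rem}\label{rem:strict}
If $\C=\set{h\ge0}$ with $h\in C^1$ and $\nabla h\ne0$ on $\partial\C$, the inclusion in \eqref{eq:weak} reads $L_fh+L_gh\,u_y\ge0$. A strictly compatible CLF--CBF pair on a compact set, as in \cite{quartz}, satisfies Assumption~\ref{as} with $N=\emptyset$. Indeed, strict inequalities persist locally, so finitely many inputs and one $\delta$ serve the whole boundary.
\end{rem}

Our barrier is the time needed to reach $\partial\C$ along an auxiliary smooth flow. Hitting times are also central in \cite{quartz}, but there the flow is the closed loop, which here may be tangent to the boundary and discontinuous. Transversal fields are a standard tool for Lipschitz domains \cite{hmt}, and related approximations of invariant sets appear in \cite{cls}. The next lemma is proved in Appendix~I.

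\begin{lemma}\label{lem:tau}
Under Assumption~\ref{as}, there are a smooth vector field $Y$ on $\Real^n$, with $|Y|\le1$ and flow $\Psi_s$, and a continuous $\tau:\Real^n\to[-\infty,\infty]$ with the following properties.

(a) $\C=\set{\tau\ge0}$, $\partial\C=\set{\tau=0}$, $\tau(0)=\infty$, and $\tau\circ\Psi_s=\tau+s$.

(b) The layer $\Lay=\set{|\tau|\le1}$ lies in $\D\setminus\set{0}$, and $\set{x\in\Lay:V(x)\le c}$ is compact for every $c$.

(c) $\tau$ is locally Lipschitz where it is finite. If $y\in\partial\C$ and $p\in\cg\tau(y)$, then $p\cdot v\ge0$ for $v\in T(y)$, and $p\cdot v>0$ for $v\in H(y)$.
\end{lemma}

Set $b=\max\set{-1,\min\set{1,\tau}}$. This function is locally Lipschitz on $\Real^n$ and locally constant outside $\Lay$. Since $|Y|\le1$,
\begin{equation}\label{eq:dist}
|b(x)|\ge\min\set{1,\operatorname{dist}(x,\partial\C)}.
\end{equation}

\begin{proposition}\label{prop:k}
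Under Assumption~\ref{as}, there are a continuous $R:\D\setminus\set{0}\to[1,\infty)$ and a feedback $k:\D\setminus\set{0}\to U$, smooth on $\Omega^+$, such that $u=k(x)$ and $R=R(x)$ satisfy
\begin{equation}\label{eq:k1}
|u|<R,\qquad\nabla V(x)\cdot F(x,u)<-1/R
\end{equation}
for all $x\in\D\setminus\set{0}$, and
\begin{equation}\label{eq:k2}
p\cdot F(x,u)>-R\,|b(x)|\qquad\forall p\in\cg b(x)
\end{equation}
for all $x\in\Omega^+$.
\end{proposition}

\begin{proof}
Call $u\in U$ \emph{$R$-admissible at $x$} if \eqref{eq:k1} holds and, when $x\notin N$, \eqref{eq:k2} holds as well. Increasing $R$ preserves admissibility. We claim that each $x_0\in\D\setminus\set{0}$ has a neighborhood and a constant $R\ge1$ such that every point of the neighborhood has an $R$-admissible input.

If $x_0\notin\partial\C$, take an input that decreases $V$ at $x_0$. Near $x_0$, the left side of \eqref{eq:k2} is bounded and $|b|$ is bounded away from zero, so a large $R$ works.

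Let $x_0\in\partial\C$. Fix a closed ball $B\subseteq\D\setminus\set{0}$ centered at $x_0$, and take $\delta$ for $Q=B\cap\partial\C$. For $x$ close to $x_0$, put
\[
s=\tau(x)=b(x),\qquad y=\Psi_{-s}(x).
\]
Then $y\in Q$ and $|x-y|\le|s|$. Since $|u_y|\le1/\delta$, uniform continuity on $B$ gives
\[
\nabla V(x)\cdot F(x,u_y)\le-\delta/2
\]
on a neighborhood of $x_0$. Thus $u_y$ satisfies \eqref{eq:k1} there for any $R>2/\delta$, which settles the points $x\in N$.

If $x\in\Sigma$, then $y=x$, and some $u'\in U$ has $F(x,u')\in H(x)$. For $0<\lambda<1$, the input $u=(1-\lambda)u_x+\lambda u'$ has $F(x,u)\in H(x)$, because $H(x)$ is the interior of the convex set $T(x)$. Lemma~\ref{lem:tau}(c) gives \eqref{eq:k2}. For small $\lambda$, \eqref{eq:k1} persists with the same $R$.

It remains to consider $s\ne0$. Differentiating $\tau\circ\Psi_s=\tau+s$ and passing to limits and convex hulls gives
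\[
\cg\tau(y)=D\Psi_s(y)^\top\cg\tau(x).
\]
By \eqref{eq:weak} and Lemma~\ref{lem:tau}(c), every $p\in\cg b(x)=\cg\tau(x)$ therefore satisfies
\[
p\cdot D\Psi_s(y)F(y,u_y)\ge0.
\]
Now $D\Psi_s(y)=I+O(|s|)$ uniformly on $Q$, the maps $f,g$ are Lipschitz on $B$, and $u_y$ is bounded. Hence
\[
|F(x,u_y)-D\Psi_s(y)F(y,u_y)|\le c_1|s|,\qquad|p|\le c_2,
\]
with constants independent of $x$ near $x_0$. It follows that $p\cdot F(x,u_y)\ge-c_1c_2|b(x)|$. Any $R>\max\set{1,2/\delta,c_1c_2}$ proves the claim.

Average these local constants by a partition of unity to obtain a continuous function $R$. At each $x$, the value $R(x)$ is at least one of the constants valid at $x$. The set of $R(x)$-admissible inputs is thus nonempty, and it is convex. An input admissible at a point of $\Omega^+$ remains admissible nearby, since $\cg b$ is upper semicontinuous with compact values. As in Artstein's argument \cite{artstein}, a smooth partition of unity on $\Omega^+$ combines these locally constant inputs into a smooth admissible $k$. On $N$, choose any admissible input.
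\end{proof}

From now on, $\dot Z$ denotes $\nabla Z(x)\cdot F(x,k(x))$.

\subsection{Construction of a CLBF with the least exceptional set}

We will first obtain a Lipschitz certificate and then regularize it. The smoothing technique of \cite{lsw} makes the gradient vanish on all of $\partial\C$, so a further correction is needed to recover strict decrease on $\Sigma$. The next lemma does both and is proved in Appendix~II.

\begin{lemma}\label{lem:reg}
Let $k$ be as in Proposition~\ref{prop:k}, and let $\Sigma$ be of class $C^r$. Let $W_0$ be continuous on $\D$ and locally Lipschitz on $\Omega$. Suppose that

(i) $W_0$ is positive definite and satisfies condition 2) of Definition~\ref{def:clbf};

(ii) on each compact subset of $\D$, $|1-W_0|\ge c|b|$ for some $c>0$;

(iii) $\dot W_0\le-\gamma$ almost everywhere on $\Omega$, where $\gamma$ is continuous and positive on $\Omega$.

\noindent Then there is $W\in C^r(\D)$ with the following properties.

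(a) $W$ satisfies (i), and $\dot W<0$ on $\Omega^+$.

(b) Along any sequence in $\C$, $W\to0$ if and only if $W_0\to0$, and $W_0\to1$ implies $W\to1$.

(c) If $\gamma$ has a positive lower bound on $\set{W_0\in I}$ for every compact $I\subseteq(0,1)$, then $-\dot W$ has one on $\set{W\in I}$ for every such $I$.
\end{lemma}

\begin{thm}\label{thm:main}
Let Assumption~\ref{as} hold, and let $\Sigma$ be of class $C^r$, where $1\le r\le\infty$. Then there is a CLBF $W\in C^r(\D)$ with exceptional set $N$. Moreover, there is a safe stabilizer $k$, smooth on $\D\setminus(\set{0}\cup N)$, such that $\dot W<0$ on that set.
\end{thm}

\begin{proof}
Take $k$ and $R$ from Proposition~\ref{prop:k}. By Lemma~\ref{lem:tau}(b), $R$ is bounded on $\set{x\in\Lay:V(x)\le c}$ for every $c$. We can therefore choose $\rho\in C^1([0,\infty))$ with
\[
\rho(0)=0,\qquad\rho'\ge1,\qquad\rho'(V)\ge2R^2\ \text{ on }\Lay.
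\]
Put $\psi=\rho(V)$ and
\begin{equation}\label{eq:q}
q=\begin{cases}b\,e^{-\psi}&\text{on }\C,\\ b\,e^{\psi}&\text{on }\D\setminus\C.\end{cases}
\end{equation}
(Inside $\C$, this is a weighted combination of the kind studied in \cite{wang}.) Let $\mathbf 1_\Lay$ be the indicator of $\Lay$. By \eqref{eq:k2}, almost everywhere on $\Omega$,
\begin{equation}\label{eq:qdot}
\frac{\dot q}{|q|}=\frac{\dot b}{|b|}-\dot\psi\ge-R\,\mathbf 1_\Lay-\dot\psi.
\end{equation}
By \eqref{eq:k1}, $-\dot\psi\ge\rho'(V)/R$. The right side of \eqref{eq:qdot} is thus at least $R$ on $\Lay$ and at least $1/R$ elsewhere. Consequently, $W_0=1-q$ satisfies
\[
\dot W_0\le-|1-W_0|/R\quad\text{almost everywhere on }\Omega.
\]

The function $W_0$ is continuous, and $1-W_0$ has the sign of $b$. Also $W_0(0)=0$, and $W_0\ge1-e^{-V}$ on $\C$. Hypotheses (i)--(iii) of Lemma~\ref{lem:reg} follow, and we let $W$ be the resulting function. Conditions 1) and 2) of Definition~\ref{def:clbf} hold by part (a). For $c<1$, part (b) bounds $W_0$ away from $1$ on $\set{W\le c}$. Hence $V$ is bounded on this closed subset of $\C$, which proves condition 3).

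We finally check that $k$ is a safe stabilizer. Suppose that a solution starting in $\C$ lies outside $\C$ at time $t_1$, and let $t_0<t_1$ be its last earlier time in $\C$. On $(t_0,t_1]$ the solution is classical and $W$ decreases. Then $W(x(t_1))<W(x(t_0))=1$, a contradiction.

By \eqref{eq:k1} and continuity, $\nabla V(x)\cdot F(x,u)\le-1/R(x)$ for every $u\in\hat k(x)$. So $V$ decreases along all solutions. Stability follows, because $V$ has a positive lower bound on $\C\setminus B_\eps(0)$. If $V$ did not tend to zero along a maximal solution in $\C$, that solution would remain in a compact subset of $\C\setminus\set{0}$. It would exist for all time, with $V$ decreasing at a fixed positive rate, which is impossible. Hence $V\to0$ and $x\to0$.
\end{proof}

\begin{rem}
By Remark~\ref{rem:strict}, the case of compact $\C$, $U=\Real^m$, and $N=\emptyset$ gives \cite[Theorem 1]{quartz}. In general, $W$ certifies safety of all of $\C$ and convergence from $\C\setminus N$. Solutions starting there never meet a discontinuity of $k$. Convergence from $N$ is certified by $V$, since $W$ is constant along any motion within $\partial\C$.
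\end{rem}

\subsection{Necessity of non-strict compatibility}

We use the following converse theorem, which is the case without jumps of \cite[Theorem 3.14]{ctg}; see also \cite[Corollary 7.32]{gst}. Let $G$ be a locally bounded set-valued map on the closed set $\C$, with closed graph and nonempty convex values. Suppose that, for the constrained inclusion $\dot z\in G(z)$, $z\in\C$, the origin is stable, all solutions are bounded, and all complete solutions tend to $0$. Then there is a positive definite, radially unbounded $V\in C^1(\Real^n)$ with
\begin{equation}\label{eq:ctg}
\nabla V(z)\cdot v\le-V(z)\qquad\forall z\in\C,\ v\in G(z).
\end{equation}

\begin{thm}\label{thm:iff}
Let $\C$ be tangentially regular with Lipschitz boundary. The following are equivalent.

(a) A safe stabilizer exists.

(b) Assumption~\ref{as} holds for some $\D$ and $V$.

(c) On some open $\D\supseteq\C$, there are a CLBF $W$ with exceptional set $N$ and a safe stabilizer that is smooth and gives $\dot W<0$ on $\D\setminus(\set{0}\cup N)$.

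\noindent Furthermore, a CLBF with empty exceptional set exists if and only if $N=\emptyset$ and (a) holds.
\end{thm}

\begin{proof}
Theorem~\ref{thm:main} gives (b)$\Rightarrow$(c), and (c)$\Rightarrow$(a) is immediate.

Assume (a), with feedback $k$. Choose a continuous $\lambda:\D\setminus\set{0}\to(0,1]$ such that $\lambda(x)|F(x,u)|\le|x|$ for all $u\in\hat k(x)$. Define $G(0)=\set{0}$ and $G(x)=\lambda(x)F(x,\hat k(x))$ on $\C\setminus\set{0}$. This map has the regularity required above.

Solutions of the constrained inclusion satisfy $|\dot z|\le|z|$. They are therefore bounded on bounded intervals, and they neither reach nor leave the origin. The time change $t(s)=\int_0^s\lambda(z(\sigma))\,d\sigma$ turns each nonzero solution into a solution of \eqref{eq:kras}, so the origin is stable. If $z$ is complete, the time-changed solution is maximal. Otherwise $t(\infty)$ would be finite and $z$ would have a nonzero limit in $\C$, so $\lambda(z)$ would be bounded away from zero, forcing $t(\infty)=\infty$. Hence complete solutions tend to $0$.

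Let $V$ satisfy \eqref{eq:ctg}. Since $\lambda\le1$,
\begin{equation}\label{eq:Vk}
\nabla V(x)\cdot F(x,u)\le-V(x)
\end{equation}
for $x\in\C\setminus\set{0}$ and $u\in\hat k(x)$. The origin together with the nonzero points at which some input strictly decreases $V$ thus forms an open set containing $\C$. Part 1) of Assumption~\ref{as} holds on this set.

Let $y\in\partial\C$, and let $x(\cdot)$ solve \eqref{eq:kras} from $y$. By upper semicontinuity and convexity, $(x(t)-y)/t$ has a limit point $F(y,u_y)$ as $t\downarrow0$, with $u_y\in\hat k(y)$. The solution stays in $\C$, so tangential regularity gives $F(y,u_y)\in T(y)$. On a compact subset of $\partial\C$, $\hat k$ is bounded and $V$ has a positive minimum. With \eqref{eq:Vk}, this proves part 2), and hence (b).

For the last assertion, sufficiency follows from (c). Conversely, let $W$ be a CLBF with empty exceptional set. Then $N=\emptyset$ by Remark~\ref{rem:min}, and a partition of unity gives a smooth feedback with $\dot W<0$ on $\D\setminus\set{0}$. Every solution from $\C$ has $W<1$ at positive times. By condition 3) of Definition~\ref{def:clbf}, the argument ending the proof of Theorem~\ref{thm:main} applies with $W$ in place of $V$ and gives (a).
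\end{proof}

\subsection{Time-varying safety constraints}

We now take $(t,x)\in\Real^{1+n}$ as the state and set
\[
F(t,x,u)=\big(1,\ f(t,x)+g(t,x)u\big),\qquad A=\Real\times\set{0},
\]
with $f,g$ locally Lipschitz outside $A$. The constraint is $(t,x)\in\C$, where $\C\subseteq\Real^{1+n}$ is closed, has Lipschitz boundary, and contains $A$ in its interior. Gradients, cones, and the sets $\Sigma$ and $N$ refer to $\Real^{1+n}$.

A time-varying CLF is not proper in $(t,x)$, so Theorem~\ref{thm:main} does not apply directly. The remedy is to let $t$ enter the weight $\psi$. No bounds on $f$, $g$, or the boundary need then be uniform in time.

\begin{thm}\label{thm:tv}
In this setting, let $\Sigma$ be of class $C^r$ and let $\D\supseteq\C$ be open. Let $V\in C^1(\D)$ vanish on $A$ and satisfy $V(t,x)\ge\alpha_1(|x|)$ for some $\alpha_1\in\K_\infty$. Suppose that parts 1) and 2) of Assumption~\ref{as} hold with $A$ in place of $\set{0}$ and $\nabla V\cdot F+\alpha(V)$ in place of $\nabla V\cdot F$, where $\alpha$ is continuous and positive definite. Put $\D_+=\D\cap\set{t>0}$.

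Then there are a nonnegative $W\in C^r(\D_+)$ and a locally bounded $k:\D_+\setminus A\to U$, smooth outside $N$, such that the following hold within $\D_+$.

(a) $\set{W=0}=A$, $\set{W\le1}=\C$, and $\set{W=1}=\partial\C$.

(b) $\dot W<0$ outside $A\cup N$.

(c) $W$ has a positive lower bound on $\set{|x|\ge\eps}$ for every $\eps>0$, and $-\dot W$ has one on $\set{W\in I}$ for every compact $I\subseteq(0,1)$.

(d) Every maximal closed-loop solution starting in $\C\setminus A$ stays in $\C$ and satisfies $x\to0$.
\end{thm}

\begin{proof}
The proofs of Lemmas~\ref{lem:tau} and \ref{lem:reg} and of Proposition~\ref{prop:k} use the origin only as the zero set of $V$, closed and contained in $\Int\C$. They apply to $A$ with two changes. In Lemma~\ref{lem:tau}(b), the compact sets are now
\[
\Lay_c=\set{(t,x)\in\Lay:|t|\le c,\ V(t,x)\le c}.
\]
In \eqref{eq:k1} we obtain $\dot V<-\alpha(V)-1/R$, since the added term is continuous and independent of $u$.

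Choose $\rho\in C^1([0,\infty))$ with $\rho(0)=0$, $\rho'\ge1$, and $\rho'(c)\ge2R^2$ on $\Lay_c$ for every $c\ge0$. On $\D_+$, define $q$ by \eqref{eq:q} with
\[
\psi=\rho(V)-\rho(t).
\]
Then $-\dot\psi\ge\rho'(V)/R+\rho'(t)\ge1$ outside $A$. On $\Lay$ we also have $-\dot\psi\ge\rho'(\max\set{t,V})/R\ge2R$. Thus \eqref{eq:qdot} gives $\dot q\ge|q|$ almost everywhere outside $A\cup\partial\C$. Set
\[
W_0=\begin{cases}1-\min\set{1,q}\,e^{-V}&\text{on }\C\cap\D_+,\\ 1-q&\text{on }\D_+\setminus\C.\end{cases}
\]
On $A\cap\D_+$ we have $q=e^{\rho(t)}>1$, so $W_0=0$. As before, $1-W_0$ has the sign of $b$, $W_0\ge1-e^{-V}$ on $\C$, and hypothesis (ii) of Lemma~\ref{lem:reg} holds.

Almost everywhere on $\set{q<1}\setminus\partial\C$ we have $\dot W_0\le-|1-W_0|$. On $\set{q\ge1}$ we have $V=-\log(1-W_0)$, and $\dot W_0\le-(1-W_0)\alpha(V)$ almost everywhere. Hypothesis (iii) therefore holds with $\gamma=W_0-1$ outside $\C$ and
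\[
\gamma=(1-W_0)\min\set{1,\alpha(-\log(1-W_0))}
\]
inside $\C$. The construction in Lemma~\ref{lem:reg} uses only compact subsets of the domain, so it applies on $\D_+$. It gives (a) and (b).

The first bound in (c) follows from Lemma~\ref{lem:reg}(b) and $W_0\ge1-e^{-\alpha_1(|x|)}$. The second follows from Lemma~\ref{lem:reg}(c), since $\gamma$ is a continuous function of $W_0$ alone.

Invariance in (d) is proved as in Theorem~\ref{thm:main}. Along a maximal solution, $V$ decreases at rate at least $\alpha(V)$. If $V$ had a positive limit, the solution would stay in a compact subset of $\C\setminus A$ on bounded time intervals. It would then exist for all time, and $V$ would become negative. Hence $V\to0$ and $x\to0$.
\end{proof}

\subsection{Examples}

The first example treats a maximal safe set under an input bound.

\begin{example}\label{ex:di}
Let $\dot x_1=x_2$, $\dot x_2=u$, and $U=[-1,1]$. The largest controlled invariant subset of $\set{|x_1|\le1}$ is $\C=\set{h(x)\ge0,\ h(-x)\ge0}$, where
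\[
h(x)=1-x_1-\tfrac12\max\set{x_2,0}^2.
\]
Its boundary consists of two closed parabolic arcs, which form $N$, and two open segments, which form $\Sigma$. There are corners at $\pm(-1,2)$.

Take $V=x_1^2+x_1x_2+x_2^2$ and $u=-\sgn(x_1+2x_2)$. The derivative of $V$ is the continuous function
\[
\varphi=(2x_1+x_2)x_2-|x_1+2x_2|.
\]
By symmetry, consider $x_2\ge0$. On the arc $h=0$ we have $u=-1$, $\dot h=0$, and $\varphi=-1+\frac32x_2^2-x_2^3\le-\frac12$. On the segment $x_1=-1$ we have $\dot x_1\ge0$. So the velocity lies in $T(y)$ at every boundary point.

If $(2x_1+x_2)x_2\le0$, then $\varphi<0$ unless $x=0$. At the remaining points of $\C$, we have $x_2>0$ and $x_1\in[-x_2/2,\,1-x_2^2/2]$. On this interval $\varphi$ is affine in $x_1$ and negative at both ends. Thus Assumption~\ref{as} holds with $\D=\set{\varphi<0}\cup\set{0}$, and $\C$ is exactly the unit sublevel set of a $C^\infty$ CLBF with exceptional set $N$.
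\end{example}

Next, discontinuity of the controller on $N$ can be unavoidable, even for a polynomial system on a box.

\begin{example}\label{ex:disc}
Let $\C=[-2,2]^2\times[-1,1]$, $U=\Real$, and $s=(x_1-1,x_2-1)$. Consider $\dot x_1=-x_1$, $\dot x_2=-x_2$, and
\[
\dot x_3=-x_3s_1s_2\,(s_1s_2+|s|^2u-s_1^2).
\]
The input $u=s_1^2/|s|^2\in[0,1]$, with $u=0$ at $s=0$, gives $\dot x_3=-x_3s_1^2s_2^2$. Assumption~\ref{as} then holds with $V=|x|^2$, so Theorem~\ref{thm:main} applies.

A continuous safe feedback $k$ would have to give $\dot x_3\le0$ on the face $x_3=1$. Since $s_1s_2$ changes sign across each half-axis, the factor in parentheses must vanish there. This forces $k=1$ where $s_2=0\ne s_1$, and $k=0$ where $s_1=0\ne s_2$, contradicting continuity at $(1,1,1)$.
\end{example}

The last two examples show that the margin $\delta$ and the Lipschitz boundary are both needed. In each case no CLBF exists, whatever the exceptional set.

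\begin{example}\label{ex:margin}
Let $\dot x_1=-ux_1$, $\dot x_2=-x_2$, $U=[0,1]$, $V=|x|^2$, and
\[
\C=\set{|x|\le2,\ x_2\le(x_1-1)^2}.
\]
The input $u=1$ decreases $V$ at every $x\ne0$. On $\partial\C$, take $u=0$ if $x_2\ne0$ and $u=1$ otherwise. The velocity then lies in $T(y)$ and strictly decreases $V$, although the rate tends to zero near $(1,0)$.

Suppose that $W$ is a CLBF, and let $p$ minimize it on the compact set $S=\set{x\in\C:x_1\ge1,\ x_2\ge0}$. Since $S$ meets $\Int\C$, we have $p\in\Int\C$, and hence $p_1>1$. For every $u$, the point $p+tF(p,u)$ lies in $S$ for small $t>0$. So $\nabla W(p)\cdot F(p,u)\ge0$ for all $u$, a contradiction.
\end{example}

\begin{example}\label{ex:cusp}
In $\Real^3$, write $z=1+x_3$ and let
\[
\C=\set{-1\le x_1\le7,\ |x_2|\le z^2,\ 0\le z\le2}.
\]
The boundary fails to be Lipschitz only along the ridge $z=0$ of the H\"older graph $z=|x_2|^{1/2}$. Let $a=a(x_1)\in[0,1]$ be smooth, with $a=1$ for $x_1\le1$ and $a=0$ for $x_1\ge2$. Take $U=[0,1]$, $\dot x_1=-x_1$, and
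\begin{align*}
\dot x_2&=-2ax_2+(1-a)z(1-3u),\\
\dot z&=a(1-z)-(1-a)u.
\end{align*}
Choose $u=1$ where $x_2=z^2>0$, and $u=0$ elsewhere. On the faces $x_2=\pm z^2$, the derivative of $z^2\mp x_2$ is $2az\ge0$. On the ridge, $(\dot x_2,\dot z)=(0,a)$, and on the flat faces the velocity does not point outward. So the velocity always lies in the Clarke tangent cone.

On a bounded $\D$, let $V=\Lambda x_1^2+x_2^2+x_3^2$. For $x_1\le1$, its derivative is $-2\Lambda x_1^2-4x_2^2-2x_3^2$. For $x_1\ge1$ and large $\Lambda$, it is at most $-1$. All of Assumption~\ref{as} thus holds except the Lipschitz boundary.

A CLBF would give a smooth feedback on $\Int\C\setminus\set{0}$ that keeps each solution in a compact subset of $\Int\C$. Start at $x_1=6$, $x_2=0$, $z=1/5$, so that $a=0$ for $t\in[0,1]$. In $\Int\C$ we have $0<z^2-x_2<2z^2$. The positive function $J=z+3\sqrt{z^2-x_2}$ then satisfies
\[
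\dot J=-u-\frac{3z(1-u)}{2\sqrt{z^2-x_2}}\le-1.
\]
Since $J=4/5$ initially, this is impossible on $[0,1]$.
\end{example}

\section{Conclusion}

For closed safe sets with Lipschitz boundary, a proper CLF that is non-strictly compatible with the boundary, in the locally uniform sense of Assumption~\ref{as}, yields an exact CLBF with the least possible exceptional set. For tangentially regular sets, this condition characterizes safe stabilizability in the sense of Krasovskii. The construction extends to time-varying constraints when the CLF has a uniform lower bound and decay rate. We have not established necessity for sets that are not tangentially regular. The proofs also rely on partitions of unity, and a computational counterpart remains to be developed.

\begin{thebibliography}{99}
\bibitem{ames} A.~D. Ames, X.~Xu, J.~W. Grizzle, and P.~Tabuada. Control barrier function based quadratic programs for safety critical systems. \emph{IEEE Trans. Automat. Control}, 62(8):3861--3876, 2017.
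\bibitem{artstein} Z.~Artstein. Stabilization with relaxed controls. \emph{Nonlinear Anal.}, 7(11):1163--1173, 1983.
\bibitem{braun} P.~Braun and C.~M. Kellett. Comment on ``Stabilization with guaranteed safety using control Lyapunov--barrier function''. \emph{Automatica}, 122:109225, 2020.
\bibitem{ctg} C.~Cai, A.~R. Teel, and R.~Goebel. Smooth Lyapunov functions for hybrid systems, Part II: (Pre)asymptotically stable compact sets. \emph{IEEE Trans. Automat. Control}, 53(3):734--748, 2008.
\bibitem{clarke} F.~H. Clarke. \emph{Optimization and Nonsmooth Analysis}. Wiley, 1983.
\bibitem{cls} F.~H. Clarke, Yu.~S. Ledyaev, and R.~J. Stern. Complements, approximations, smoothings and invariance properties. \emph{J. Convex Anal.}, 4(2):189--219, 1997.
\bibitem{clarkestern} F.~H. Clarke and R.~J. Stern. State constrained feedback stabilization. \emph{SIAM J. Control Optim.}, 42(2):422--441, 2003.
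\bibitem{gst} R.~Goebel, R.~G. Sanfelice, and A.~R. Teel. \emph{Hybrid Dynamical Systems}. Princeton University Press, 2012.
\bibitem{hmt} S.~Hofmann, M.~Mitrea, and M.~Taylor. Geometric and transformational properties of Lipschitz domains, Semmes--Kenig--Toro domains, and other classes of finite perimeter domains. \emph{J. Geom. Anal.}, 17(4):593--647, 2007.
\bibitem{lsw} Y.~Lin, E.~D. Sontag, and Y.~Wang. A smooth converse Lyapunov theorem for robust stability. \emph{SIAM J. Control Optim.}, 34(1):124--160, 1996.
\bibitem{liu} J.~Liu. Formal verification of control Lyapunov-barrier functions for safe stabilization with bounded controls. arXiv:2511.10510, 2025.
\bibitem{liufitz} J.~Liu and M.~Fitzsimmons. Computing control Lyapunov-barrier functions: Softmax relaxation and smooth patching with formal guarantees. arXiv:2510.02223, 2025.
\bibitem{meng22} Y.~Meng, Y.~Li, M.~Fitzsimmons, and J.~Liu. Smooth converse Lyapunov-barrier theorems for asymptotic stability with safety constraints and reach-avoid-stay specifications. \emph{Automatica}, 144:110478, 2022.
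\bibitem{mengliu} Y.~Meng and J.~Liu. Characterization of safe stabilization and control Lyapunov-barrier functions via Zubov equation formulation. arXiv:2604.00941, 2026.
\bibitem{mestres} P.~Mestres and J.~Cort\'es. Converse theorems for certificates of safety and stability. arXiv:2406.14823, 2024.
\bibitem{ong} P.~Ong and J.~Cort\'es. Universal formula for smooth safe stabilization. In \emph{Proc. of CDC}, pages 2373--2378, 2019.
\bibitem{priuli} F.~S. Priuli. State constrained patchy feedback stabilization. arXiv:1206.5572, 2012.
\bibitem{quartz} T.~Quartz, M.~Fitzsimmons, and J.~Liu. A converse control Lyapunov theorem for joint safety and stability. arXiv:2509.12182, 2025.
\bibitem{rock} R.~T. Rockafellar. Clarke's tangent cones and the boundaries of closed sets in $\Real^n$. \emph{Nonlinear Anal.}, 3(1):145--154, 1979.
\bibitem{romdlony} M.~Z. Romdlony and B.~Jayawardhana. Stabilization with guaranteed safety using control Lyapunov--barrier function. \emph{Automatica}, 66:39--47, 2016.
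\bibitem{sontag} E.~D. Sontag. A `universal' construction of Artstein's theorem on nonlinear stabilization. \emph{Systems Control Lett.}, 13(2):117--123, 1989.
\bibitem{wang} B.~Wang and M.~Krsti\'c. Construction of control Lyapunov-barrier functions from CLF-CBF pairs. arXiv:2609.11746, 2026.
\bibitem{wieland} P.~Wieland and F.~Allg\"ower. Constructive safety using control barrier functions. \emph{IFAC Proc. Volumes}, 40(12):462--467, 2007.
\end{thebibliography}

\appendices

\section{Proof of Lemma \ref{lem:tau}}

\begin{proof}
For each $y\in\partial\C$, choose $v_y\in H(y)$ with $|v_y|\le1$. By \eqref{eq:hyper}, $v_y\in H(z)$ for all boundary points $z$ near $y$. Choose an open ball $B^y\subseteq\D\setminus\set{0}$ centered at $y$, of radius at most one, on which this holds and $V>V(y)/2$. Take a smooth partition of unity on $\Real^n$ subordinate to these balls and $\Real^n\setminus\partial\C$. Use it to combine the vectors $v_y$ with the zero vector on the last set. The resulting field $Y$ has $|Y|\le1$, so it is complete. It vanishes outside $\bigcup_yB^y$, and $Y(y)\in H(y)$ on $\partial\C$ by convexity.

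(a) The sets on the left of \eqref{eq:hyper} are open, so they lie in $\Int\C$. Let $y\in\partial\C$ and let $t>0$ be small. Then $\Psi_t(y)=y+tw$ with $w$ close to $Y(y)$, so $\Psi_t(y)\in\Int\C$. Likewise $y=\Psi_{-t}(y)+tw'$ with $w'$ close to $Y(y)$. Hence $\Psi_{-t}(y)\notin\C$, since otherwise $y\in\Int\C$.

The times at which an orbit meets $\partial\C$ are therefore isolated, and at each of them the orbit passes from outside to inside. Two consecutive such times are impossible, so there is at most one. Define
\[
\tau(x)=\sup\set{s\in\Real:\Psi_{-s}(x)\in\C},\qquad\sup\emptyset=-\infty.
\]
Then $\set{\tau>s}=\Psi_s(\Int\C)$ and $\set{\tau<s}=\Psi_s(\Real^n\setminus\C)$. These sets are open, so $\tau$ is continuous. Together with $Y(0)=0$, these identities give (a).

(b) An orbit meeting $\partial\C$ is nonconstant and so contains no zero of $Y$. Hence the closed set $\Lay$ lies in $\bigcup_yB^y$. Each $x\in\Lay$ with $V(x)\le c$ is within distance one of the compact set $\set{y\in\partial\C:V(y)\le2c}$. These points $x$ thus form a closed and bounded set.

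(c) Fix $y\in\partial\C$, and take $\eps$ from \eqref{eq:hyper} for $v=Y(y)$. For distinct $x,x'$ near $y$, set
\[
s=\tau(x),\quad z=\Psi_{-s}(x)\in\partial\C,\quad z'=\Psi_{-s}(x'),
\]
and $t=4|x-x'|/\eps$. On a small enough neighborhood we have $z\in B_\eps(y)$, $t<\eps$, and $|z-z'|\le2|x-x'|$. Write $\Psi_t(z')=z+tw$, where
\[
w=\frac{z'-z}{t}+\frac1t\int_0^tY(\Psi_\sigma(z'))\,d\sigma.
\]
The first term has norm at most $\eps/2$, and the second tends to $Y(y)$ as $x,x'\to y$. So $w\in B_\eps(Y(y))$ and $\Psi_t(z')\in\C$, which means
\[
\tau(x')\ge\tau(x)-4|x-x'|/\eps.
\]
By symmetry, $\tau$ is Lipschitz near $y$. The identity $\tau\circ\Psi_s=\tau+s$ carries this to every point where $\tau$ is finite.

Now let $v\in H(y)$, with corresponding $\eps$. Let $x$ be a point of differentiability of $\tau$ near $y$, and define $s,z$ as above. Then $\Psi_{-s}(x+tv)=z+tw_t$, where $w_t\to D\Psi_{-s}(x)v$ as $t\downarrow0$. This limit lies in $B_\eps(v)$ when $x$ is close to $y$. By \eqref{eq:hyper}, $\tau(x+tv)\ge\tau(x)$ for small $t>0$, so $\nabla\tau(x)\cdot v\ge0$. Also $\nabla\tau(x)\cdot Y(x)=1$ by (a).

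Taking limits and convex hulls, each $p\in\cg\tau(y)$ is nonnegative on $\overline{H(y)}=T(y)$ and satisfies $p\cdot Y(y)=1$. In particular $p\ne0$, so $p$ is positive on the open set $H(y)$.
\end{proof}

\section{Proof of Lemma \ref{lem:reg}}

\begin{proof}
The first two steps adapt \cite[Theorem B.1 and Lemma 4.3]{lsw}. All indices start at $j=1$.

\emph{Step 1: smoothing on $\Omega$.}
Let $\mu=\frac12\min\set{W_0,|1-W_0|}$, which is positive on $\Omega$. Take a locally finite smooth partition of unity $\set{\varphi_j}$ on $\Omega$ with compact supports. Since $W_0$ is locally Lipschitz and the closed-loop field is continuous on $\Omega$, a sufficiently fine mollification $w_j$ of $W_0$ satisfies
\begin{gather*}
\dot w_j\le-\gamma/2,\qquad|w_j-W_0|\le\mu,\\
|w_j-W_0|\,|\dot\varphi_j|\le2^{-j-2}\gamma
\end{gather*}
on the support of $\varphi_j$. Put $W_1=\sum_j\varphi_jw_j$ on $\Omega$ and $W_1=W_0$ elsewhere. Then
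\begin{equation}\label{eq:W1}
|W_1-W_0|\le\tfrac12\min\set{W_0,|1-W_0|},
\end{equation}
so $W_1$ is continuous on $\D$ and satisfies (i). Since $\sum_j\dot\varphi_j=0$, on $\Omega$ we have
\[
\dot W_1=\sum_j\varphi_j\dot w_j+\sum_j(w_j-W_0)\dot\varphi_j\le-\gamma/4.
\]

\emph{Step 2: flattening at the levels $0$ and $1$.}
Choose smooth nondecreasing functions $\beta_j$ on $[0,\infty)$, each zero near $0$ and constant near $1$, such that the sets $\set{\beta_j'>0}$ cover $(0,1)\cup(1,\infty)$. Each $\beta_j\circ W_1$ is smooth on $\D$, because it is locally constant near $\set{0}\cup\partial\C$.

Fix a compact exhaustion of $\D$. Choose $c_j>0$ so that $c_j\beta_j$ and $c_j\beta_j\circ W_1$ have $C^j$ norm at most $2^{-j}$ on $[0,j]$ and on the $j$th compact set, respectively. Let $\beta$ be $\sum_jc_j\beta_j$, rescaled so that $\beta(1)=1$. Then $\beta$ is smooth and strictly increasing, with $\beta'>0$ outside $\set{0,1}$. The function $W_2=\beta\circ W_1$ is smooth on $\D$ and satisfies (i). Its gradient vanishes on $\partial\C$, and $\dot W_2\le-\beta'(W_1)\gamma/4$ on $\Omega$.

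\emph{Step 3: restoring strict decrease on $\Sigma$.}
Let $y\in\Sigma$, with a local $C^r$ defining function $h$. Any $p\in\cg b(y)$ is positive on $H(y)=\set{v:\nabla h(y)\cdot v>0}$, so it is a positive multiple of $\nabla h(y)$. Hence \eqref{eq:k2} gives $\dot h(y)>0$.

For small $\eta>0$, let $B$ be the closed ball of radius $2\eta$ about $y$, and put $a(x)=\eta^2-|x-y|^2$. Since $\dot a=O(\eta)$ on $B$, we may assume that $B\subseteq\Omega^+$, that $\C$ and $\partial\C$ are given in $B$ by $h\ge0$ and $h=0$, and that $\dot h>|\dot a|$ on $B$.

Let $\theta$ be smooth, with $\theta=0$ on $(-\infty,0]$ and $\theta'>0$ on $(0,\infty)$. Let $\chi\ge0$ be smooth, equal to one on $[-\eta^2,\eta^2]$ and zero outside $(-2\eta^2,2\eta^2)$. On $B$, define
\[
\zeta=\chi(h)\,[\theta(a+h)-\theta(a-h)].
\]
This vanishes unless $|x-y|^2<3\eta^2$, so it extends by zero to a $C^r$ function. It is nonnegative on $\C$, nonpositive outside $\C$, and zero on $\partial\C$. Where $|h|<\eta^2$ in $B$,
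\[
\dot\zeta=\theta'(a+h)(\dot h+\dot a)+\theta'(a-h)(\dot h-\dot a)\ge0,
\]
with strict inequality at $y$. Thus $\dot\zeta\ge0$ outside the compact set $Q=B\cap\set{|h|\ge\eta^2}\subseteq\Omega$.

Select countably many such pairs $(\zeta_j,Q_j)$ so that the open sets $\set{\dot\zeta_j>0}$ cover $\Sigma$. Choose $\eps_j>0$ such that $\eps_j\zeta_j$ has $C^{\min\{j,r\}}$ norm at most $2^{-j}$ and
\begin{align*}
\eps_j|\zeta_j|&\le2^{-j-1}\min\set{W_2,|1-W_0|}&&\text{on }\D,\\
\eps_j|\dot\zeta_j|&\le2^{-j-1}|\dot W_2|&&\text{on }Q_j.
\end{align*}
To see that the first inequality can be met, note that $\zeta_j$ is bounded, Lipschitz, and zero on $\partial\C$. By \eqref{eq:dist}, $|\zeta_j|$ is at most a constant times $|b|$. On its compact support, (ii) applies and $W_2$ has a positive minimum.

Set $W=W_2-\sum_j\eps_j\zeta_j\in C^r(\D)$. Then
\begin{equation}\label{eq:W}
|W-\beta(W_1)|\le\tfrac12\min\set{\beta(W_1),|1-W_0|},
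\end{equation}
so $W$ is positive definite. The signs of the $\zeta_j$ give $W<1$ on $\Int\C$, $W=1$ on $\partial\C$, and $W>1$ outside $\C$. On $\Sigma$ we have $\dot W=-\sum_j\eps_j\dot\zeta_j<0$, and on $\Omega$,
\begin{equation}\label{eq:rate}
\dot W\le\tfrac12\dot W_2\le-\tfrac18\beta'(W_1)\gamma<0.
\end{equation}
This proves (a).

Part (b) follows from \eqref{eq:W1} and \eqref{eq:W}, since $\beta$ is continuous and strictly increasing and fixes $0$ and $1$. Finally, let $I\subseteq(0,1)$ be compact. On $\set{W\in I}$, the values of $W_0$ stay in a compact subset of $(0,1)$ by (b), and so do those of $W_1$ by \eqref{eq:W1}. Part (c) now follows from \eqref{eq:rate}.
\end{proof}

\end{document}
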